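\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\x{\mathbf x}\def\y{\mathbf y}\def\c{\mathbf c}\def\b{\mathbf b}
\def\g{\mathbf g}\def\r{\mathbf r}\def\e{\mathbf e}\def\v{\mathbf v}
\def\u{\mathbf u}\def\z{\mathbf z}
\def\A{\mathbf A}\def\X{\mathbf X}\def\T{\mathbf T}\def\Q{\mathbf Q}
\def\D{\mathbf D}\def\bP{\mathbf P}\def\W{\mathbf W}
\def\cR{\mathcal R}\def\cH{\mathcal H}\def\cC{\mathcal C}
\def\cD{\mathcal D}\def\cB{\mathcal B}\def\cK{\mathcal K}
\def\Rin{R_{\rm in}}\def\Rout{R_{\rm out}}\def\HS{{\rm HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Sparse Feature Expansions Can Learn:\\ A Converse for Every Dictionary and Every Linear Programming Penalty}
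\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sparse random feature methods select features from a large pool, which puts them beyond the dimension arguments that limit kernel methods. We prove a converse for such methods that holds for every input distribution, every distribution of bounded targets, and every pool of $N$ features or kernels. It covers least squares with any sign-invariant convex penalty, least squares over any polytope that contains the origin and is a projection of one with $N$ facets, and the fixed points of the hard-ridge random feature expansion (HARFE). Suppose that such a method attains root mean squared error $\epsilon\ge m^{-1/2}$ from $m$ noisy samples, both at the sample points and at new points. Then, on average and up to a logarithm, the target is within $\epsilon$ of an expansion with $\ell^1$ norm $\epsilon\sqrt m$ in a single normalized dictionary of size $\mathcal O(Nm^3)$. Plain $\ell^1$ regularization therefore learns it too. For every function on the sphere in a random orientation, we show that the components of degree $k$ require of order $(d/\log N)^k$ samples under sign-invariant penalties when $\log N=o(\sqrt d)$. We construct a model that attains this order.
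\end{abstract}

\section{Introduction}

The limits of kernel methods are well understood. A kernel predictor trained on $m$ samples lies in an $m$-dimensional space that does not depend on the labels. It can therefore learn only those families of functions that are close to a subspace of dimension $m$ \cite{kms,hsu}. In particular, it needs about $d^k$ samples to learn a polynomial of degree $k$ in an unknown direction of $\R^d$ \cite{gmmm}. This argument underlies many separations between neural networks and fixed features \cite{azl}.

Sparse feature expansions avoid this obstruction. They generate $N\gg m$ features and let the labels decide which ones to keep. The sparse random feature expansion of \cite{srfe} does so by $\ell^1$ minimization. The HARFE method of Saha, Schaeffer and Tran \cite{harfe} combines hard thresholding with a ridge penalty, and its authors view the result as a lottery ticket inside a random network. Multiple kernel learning \cite{mkl} selects among $N$ kernels in the same spirit. The theory of these methods consists mainly of sufficient conditions. The most general one is that the target be close to an expansion with small $\ell^1$ norm in a normalized dictionary \cite{bcdd,mm}. This leaves a basic question open: could better features, better weights, or a better penalty learn much more?

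Counting dimensions does not answer it. A count applies to selection among several feature spaces only while their total dimension is below that of the target family \cite{spans}, and a pool of polynomial size already spans all polynomials of degree $k$. Indeed, $\ell^1$ penalties are set aside in \cite{kms} because they can be far more powerful than kernels. The closest lower bounds that we know concern particular problems. They treat coordinate-separable penalties on a constructed design \cite{zwj}, exact recovery by preconditioned basis pursuit on constructed Gaussian designs \cite{precond}, and the worst-case hardness of $\ell^1$ interpolation at infinite width \cite{cmm}. Kelner, Koehler, Meka and Rohatgi \cite{adapt} allow the dictionary to be chosen freely, and use small $\ell^1$ representations as a sufficient condition for learning.

In this work, we show that the $\ell^1$ condition is also necessary. The idea is to combine the solutions that the method returns for different targets. If the targets have no small $\ell^1$ representation, then a signed average of these solutions fits pure noise at a small cost in the penalty. The method must then fit the noise as well. Signed averages of feasible points are used against extended formulations in \cite{clrs}, and hypercontractivity is used against polyhedral approximations of the semidefinite cone in \cite{fawzi}. Our dictionary is built by an energy decrement, as in boosting and regularity lemmas \cite{ttv}. For orthonormal features, the link between sign invariance and sparsity goes back to Donoho \cite{donoho}.

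\subsection{Contributions}
\begin{itemize}
\item We isolate one inequality that is satisfied by the Lasso, multiple kernel learning, linear programming penalties, and the fixed points of HARFE (Section~\ref{sec:problem}). The features need not be random, bounded, normalized or incoherent.
\item We prove that an $\ell^1$ approximation functional $\cK$ of the target distribution governs this whole class. Up to logarithmic factors and terms of order $1/m$, every method in the class has squared error at least $\cK^2$ (Theorem~\ref{thm:main}). Plain $\ell^1$ regularization has squared error at most $\cK$ (Theorem~\ref{thm:lasso}).
\item For randomly rotated targets, we find the sample size threshold $(d/\log N)^k$ over all dictionaries and all sign-invariant convex penalties (Theorems~\ref{thm:rot} and~\ref{thm:upper}). Linear side constraints can save at most one more factor of $\log N$.
\end{itemize}

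\section{Problem Statement and Algorithms}\label{sec:problem}

We write $\|\cdot\|$ for Euclidean and Hilbert norms and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. For a function, $\|h\|_p$ is its norm in $L^p(\mu)$. For a random variable, $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. The value of $C$ may change from line to line.

Let $\mu$ be a probability measure on $\R^d$, and let the target $f$ be a jointly measurable random function. We observe
\[
y_i=f(\x_i)+\sigma g_i,\qquad i\in[m],
\]
where $\sigma>0$, $\x_i\sim\mu$, $g_i\sim\mathcal N(0,1)$, and all of these and $f$ are independent. For a function $h$, let $h(\X)=(h(\x_i))_{i\in[m]}$. For an estimator $\hat f$, put $\e=\hat f(\X)-f(\X)$ and
\[
\Rout=\E\|\hat f-f\|_2^2,\qquad \Rin=\frac1m\,\E\|\e\|^2 .
\]
Both risks compare $\hat f$ with the noiseless target. In particular, $\Rin$ is the usual prediction error of Lasso theory and not the training error.

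\begin{definition}[\textbf{Feature Model}]
A feature model of size $N$ consists of the following.
\begin{enumerate}
\item Measurable maps $\Phi_j:\R^d\to\cH_j$, $j\in[N]$, into real separable Hilbert spaces. For $\c\in\bigoplus_j\cH_j$ we set $f_\c(\x)=\sum_j\ip{c_j}{\Phi_j(\x)}$ and $\A\c=\sum_j\A_jc_j=f_\c(\X)$.
\item A convex penalty $\cR:\bigoplus_j\cH_j\to[0,\infty)$ that depends only on $(\|c_1\|,\dots,\|c_N\|)$.
\item A set $\cC$ of allowed coefficients, obtained by intersecting a closed linear subspace with constraints $c_j\ge0$ for some of the indices with $\cH_j=\R$.
\end{enumerate}
The model is unconstrained if $\cC$ is the whole space, and scalar if every $\cH_j=\R$.
\end{definition}

The model may depend on $\mu$, $m$, $\sigma$ and the law of $f$, but not on $f$ or the sample. Our bounds are uniform over models, so they apply to random features by conditioning. Since $\cR$ is convex and invariant under the sign change of each block, it is nondecreasing in each $\|c_j\|$.

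\begin{definition}[\textbf{Stationary Estimator}]
Let $\Lambda\ge1$. A random vector $\hat\c\in\cC$ with residual $\r=\y-\A\hat\c$ is $\Lambda$-stationary if, almost surely,
\begin{equation}\label{eq:stat}
\ip{\r}{\A\c}\le\Lambda\ip{\r}{\A\hat\c}\qquad\text{for all $\c\in\cC$ with $\cR(\c)\le\cR(\hat\c)$}.
\end{equation}
The associated estimator is $\hat f=f_{\hat\c}$.
\end{definition}

Note that $\r=\sigma\g-\e$. Taking $\c=0$ gives $\ip{\r}{\A\hat\c}\ge0$, and hence
\begin{equation}\label{eq:basic}
\|\r\|\le\|\y\|,\qquad\|\A\hat\c\|\le\|\y\|.
\end{equation}

With $\Lambda=1$, condition \eqref{eq:stat} says that $\hat\c$ minimizes the training error over $\{\c\in\cC:\cR(\c)\le\cR(\hat\c)\}$. This holds for penalized and for constrained least squares, and for basis pursuit denoising with a norm $\cR$. The tuning parameter may depend on the data in any way. The class therefore contains the following methods.
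\begin{itemize}
\item The weighted Lasso, the elastic net, group and overlapping group Lassos, and multiple kernel learning with $N$ arbitrary kernels. These models are unconstrained.
\item Analysis penalties $\|\mathbf S\mathbf w\|_1$, such as total variation. Take $\c=(\mathbf w,\mathbf S\mathbf w)$, with $\mathbf w$ as one unpenalized block.
\item Least squares over any dilate of a polytope of functions that contains $0$ and is a projection of a polytope with $N$ facets. In rescaled slack variables, such a polytope is $\{f_\c:\c\in\cC,\ \|\c\|_1\le1\}$ with all $c_j\ge0$.
\end{itemize}

HARFE \cite{harfe} is not convex. It has a sparsity level $s$, a ridge parameter $\lambda>0$ and a step size $\gamma>0$. Each iteration takes the set $S$ of the $s$ largest entries, in magnitude, of $(1-m\gamma\lambda)\c+\gamma\A^*(\y-\A\c)$. It then minimizes $\|\y-\A\c\|^2+m\lambda\|\c\|^2$ over vectors supported on $S$.

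\begin{lemma}[HARFE is stationary]\label{lem:harfe}
For any real matrix $\A$, every fixed point of HARFE is $\Lambda$-stationary with $\Lambda=\max\{1,(m\gamma\lambda)^{-1}\}$, in the unconstrained model whose penalty is the $s$-support norm.
\end{lemma}
\begin{proof}
The unit ball of the $s$-support norm \cite{afs} is the convex hull of the $s$-sparse Euclidean unit vectors, so $\cR(\hat\c)=\|\hat\c\|$. The ridge equations give $(\A^*\r)_j=m\lambda\hat c_j$ on $S$. Thus the thresholded vector equals $\hat c_j$ on $S$ and $\gamma(\A^*\r)_j$ off $S$. At a fixed point, $\gamma|(\A^*\r)_j|\le\min_{i\in S}|\hat c_i|$ for $j\notin S$. Any $s$ entries of $\A^*\r$ therefore have Euclidean norm at most $\Lambda m\lambda\|\hat\c\|$. For $\cR(\c)\le\|\hat\c\|$ this gives $\ip{\r}{\A\c}\le\Lambda m\lambda\|\hat\c\|^2=\Lambda\ip{\r}{\A\hat\c}$.
\end{proof}

For reference, the parameters of \cite{harfe} give $\Lambda\le200$ on nine of its eleven real datasets.

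\section{Theoretical Discussion}

Given $M\ge2$, put $\kappa=\sqrt{(\log M)/m}$. For a set $\cD$ of at most $M$ functions in the unit ball of $L^2(\mu)$, define
\[
K_\cD(f)=\min_{\b}\Big\{\Big\|f-\sum_{\psi\in\cD}b_\psi\psi\Big\|_1+\kappa\|\b\|_1\Big\},
\qquad \cK(M,m)=\inf_{\cD}\,\E K_\cD(f).
\]
The quantity $\cK(M,m)$ depends only on $\mu$ and the law of $f$. We will bound it by the error of any stationary estimator.

The first lemma removes a small amount of probability so that certain averages become small. It needs no moment assumption on the coefficients.

\begin{lemma}[Trimming]\label{lem:trim}
Let $I$ be a finite set and $\eta>0$. For $i\in I$, let $z_i$ be a random vector in a separable Hilbert space $\cH_i$, and let $F_i$ be a uniformly bounded random function. Suppose that
\[
\P\big(\|WF_i\|>\kappa_i\|W\|_\HS\big)\le\eta/|I|
\]
for every Hilbert--Schmidt operator $W:L^2(\mu)\to\cH_i$. Then for every event $\cB$ there is a random variable $0\le\omega\le1_\cB$ such that $\E\omega\ge\P(\cB)-2\eta$, each $\omega z_i$ is bounded, and
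\[
\big\|\E[\omega z_iF_i(\cdot)]\big\|_{L^2(\mu;\cH_i)}\le\kappa_i\,\E[\omega\|z_i\|]\qquad\text{for all } i\in I.
\]
\end{lemma}
\begin{proof}
Choose $\cB'\subseteq\cB$ with $\P(\cB')\ge\P(\cB)-\eta$ on which all $z_i$ are bounded. The weights $0\le\omega\le1_{\cB'}$ with $\E\omega\ge\P(\cB')-\eta$ form a convex, weakly compact subset of $L^2(\P)$. The function
\[
\Gamma(\omega,(W_i))=\sum_i\E\Big[\omega\big(\ip{z_i}{W_iF_i}-\kappa_i\|W_i\|_\HS\|z_i\|\big)\Big]
\]
is linear in $\omega$, concave in $(W_i)$, and continuous in each. For fixed $(W_i)$, the indicator of $\cB'\cap\{\|W_iF_i\|\le\kappa_i\|W_i\|_\HS\text{ for all }i\}$ is an allowed weight with $\Gamma\le0$. By Theorem~\ref{thm:sion}, one weight $\omega$ gives $\Gamma\le0$ for all $(W_i)$.

Let $h_i=\E[\omega z_iF_i(\cdot)]$. Take $W_iF=\int h_iF\,d\mu$, so that $\|W_i\|_\HS=\|h_i\|_2$, and set the other operators to zero. This gives $\|h_i\|_2^2\le\kappa_i\|h_i\|_2\,\E[\omega\|z_i\|]$.
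\end{proof}

Let $F$ be a uniformly bounded random function, and let $\omega\in[0,1]$ be a nonzero random weight with $\omega\hat\c$ bounded. Define the deterministic objects
\begin{equation}\label{eq:objects}
\begin{gathered}
\bar c_j=\E[\omega\|\hat c_j\|],\qquad h_j(\x)=\E[\omega\hat c_jF(\x)],\qquad\bar f(\x)=\E[\omega\hat f(\x)],\\
T(\x,\x')=\E[\omega\hat f(\x)F(\x')]=\sum_j\ip{\Phi_j(\x)}{h_j(\x')},\qquad t(\x)=T(\x,\x).
\end{gathered}
\end{equation}
Let $\T$ be the random matrix $(T(\x_i,\x_{i'}))_{i,i'\in[m]}$. Indices with $\bar c_j=0$ have $h_j=0$ and will be ignored. By duality in $\x'$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:off}
\iint T^2\,d\mu\,d\mu\le\E\|\hat f\|_2^2\cdot\sup_{\|h\|_2=1}\E\ip{F}{h}^2 .
\end{equation}

\begin{lemma}[Comparison]\label{lem:comp}
Let $\hat\c$ be $\Lambda$-stationary, and suppose that $\cR(\hat\c)\le\rho$ wherever $\omega>0$. The following hold on the event $\{\cR(\hat\c)\ge\rho\}$.
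\begin{enumerate}
\item[(a)] If $\v\in\R^m$ and $\delta>0$ satisfy $\|\sum_iv_ih_j(\x_i)\|\le\delta\bar c_j$ for all $j$, then
\[
\ip{\r}{\T\v}\le\delta\big(2\Lambda\ip{\r}{\A\hat\c}-\ip{\r}{\bar f(\X)}\big).
\]
\item[(b)] If the model is unconstrained, then $\sum_j\bar c_j\|\A_j^*\r\|\le\Lambda\ip{\r}{\A\hat\c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\cR(\omega\hat\c)\le\rho$ everywhere. By Jensen's inequality for the vector of block norms, every $\c$ with $\|c_j\|\le\bar c_j$ for all $j$ satisfies $\cR(\c)\le\rho$. Maximizing over these $\c$ in \eqref{eq:stat} gives (b).

For (a), take
\[
c_j=\frac12\Big(\E[\omega\hat c_j]+\delta^{-1}\sum_iv_ih_j(\x_i)\Big).
\]
Then $\|c_j\|\le\bar c_j$. The vector $\c$ is a linear combination of weighted averages of $\hat\c$, so it lies in the subspace that defines $\cC$. If $c_j$ is required to be nonnegative, then $\E[\omega\hat c_j]=\bar c_j$, and so $c_j\ge0$. Now apply \eqref{eq:stat} with $\A\c=\frac12(\bar f(\X)+\delta^{-1}\T\v)$.
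\end{proof}

To apply this lemma, we split the probability space at quantiles of $\cR(\hat\c)$. Ties are broken by an independent uniform variable, so the pieces can have any prescribed probabilities.

\begin{theorem}[$\ell^1$ approximability is necessary]\label{thm:main}
Let $\mu$ and the law of $f$ be arbitrary, with $|f|\le1$. For every feature model of size $N$ and every $\Lambda$-stationary estimator,
\[
\cK(M,m)\le C\Lambda\,(\log M)\Big(\sqrt{\Rin+\Rout}+m^{-1/2}\Big),\qquad M=400Nm^3,
\]
where $C$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
Put $L=\log M=m\kappa^2$ and $\epsilon^2=\Rin+\Rout$. We first find $\cD$ with $|\cD|\le200Nm^{5/2}$ such that
\begin{equation}\label{eq:half}
\P\Big(K_\cD(f)\le C\Lambda L(\epsilon+m^{-1/2})\Big)\ge\frac12 .
\end{equation}
Since $K_\cD(f)\le1$, we may assume that $\epsilon\le1$. Then $\E\|\hat f\|_2^2\le4$.

\emph{Step 1: the dictionary.} Let $H(u)=u^2/(2\kappa)$ for $|u|\le\kappa$, and $H(u)=|u|-\kappa/2$ otherwise. Then $|H'|\le1$, the function $H'$ is $\kappa^{-1}$-Lipschitz, and $uH'(u)\ge H(u)\ge|u|-\kappa/2$. For a finite set $\cD$, write $\psi_\b=\sum_{\psi\in\cD}b_\psi\psi$ and define
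\[
U(f)=\min_\b\Big\{\int H(f-\psi_\b)\,d\mu+\kappa\|\b\|_1\Big\}\in[0,1],\qquad F=H'(f-\psi_\b),
\]
where $\b$ in the second formula is the minimizer of least Euclidean norm. Differentiating along the ray through $\b$ gives $\ip{F}{\psi_\b}=\kappa\|\b\|_1$. Hence
\begin{equation}\label{eq:dual}
\ip{F}{f}\ge U(f)\ge K_\cD(f)-\kappa/2 .
\end{equation}

Start with $\cD=\emptyset$, and let $\tau=\kappa^2/(100N)$. If some $h$ with $\|h\|_2=1$ has $\P(|\ip{F}{h}|>2\kappa)>\tau$, add it to $\cD$. On that event, giving $h$ the coefficient $\pm\kappa^2$ lowers the objective by at least $2\kappa^3-\kappa^3/2-\kappa^3=\kappa^3/2$. Thus $\E U(f)$ drops by at least $\tau\kappa^3/2$, and the process stops after at most $2/(\tau\kappa^3)\le200Nm^{5/2}$ steps.

At termination, $\E(\ip{F}{h}^2-4\kappa^2)_+\le\tau$ for every unit $h$, because $|F|\le1$. If $\|W\|_\HS=1$, the singular value decomposition writes $\|WF\|^2$ as a convex combination of terms $\ip{F}{h}^2$. Therefore
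\begin{equation}\label{eq:diffuse}
\sup_{\|h\|_2=1}\E\ip{F}{h}^2\le5\kappa^2,\qquad
\P(\|WF\|^2>5\kappa^2)\le\frac{\tau}{\kappa^2}=\frac1{100N}.
\end{equation}

\emph{Step 2: fitting the noise.} Choose $\rho$ and an event $\cB$ of probability $0.9$ with $\cR(\hat\c)\le\rho$ on $\cB$ and $\cR(\hat\c)\ge\rho$ off $\cB$. By \eqref{eq:diffuse} and Lemma~\ref{lem:trim}, there is $\omega\le1_\cB$ with $\E\omega\ge0.88$ such that the functions in \eqref{eq:objects} satisfy $\|h_j\|_2^2\le5\kappa^2\bar c_j^2$.

The variables $Z_i=\|h_j(\x_i)\|^2/\bar c_j^2$ lie in $[0,1]$, so $\E\exp(\sum_iZ_i)\le\exp(10m\kappa^2)=e^{10L}$. By a union bound, $\sum_iZ_i\le CL$ for all $j$ with probability at least $0.99$. Gaussian concentration given $\X$ and another union bound show that, with probability at least $0.98$,
\begin{equation}\label{eq:g1}
\Big\|\sum_ig_ih_j(\x_i)\Big\|\le CL\,\bar c_j\qquad\text{for all }j.
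\end{equation}

We have $\|t\|_2\le2$ and $\|\bar f\|_2\le2$. By \eqref{eq:off} and \eqref{eq:diffuse}, $\E\|\T\|_\HS^2\le4m+20m^2\kappa^2\le24mL$. The variable $\ip{\g}{\T\g}$ has mean $m\int t\,d\mu$ and variance at most $2\E\|\T\|_\HS^2+4m$. By Markov's inequality, the following all hold with probability at least $0.98$:
\begin{equation}\label{eq:g2}
\begin{gathered}
\|\e\|\le C\epsilon\sqrt m,\qquad
\|\T\g\|+\Big|\ip{\g}{\T\g}-m\!\int t\,d\mu\Big|\le C\sqrt{mL},\\
\|\g\|+\|\bar f(\X)\|+|\ip{\g}{f(\X)}|+|\ip{\g}{\bar f(\X)}|\le C\sqrt m .
\end{gathered}
\end{equation}

Fix an outcome outside $\cB$ at which \eqref{eq:stat}, \eqref{eq:g1} and \eqref{eq:g2} hold. Since $\r=\sigma\g-\e$ and $\A\hat\c=f(\X)+\e$, both $\ip{\r}{\A\hat\c}$ and $|\ip{\r}{\bar f(\X)}|$ are at most $C(\epsilon m+\sqrt m)$. Lemma~\ref{lem:comp}(a) with $\v=\g$ gives
\[
\sigma\ip{\g}{\T\g}-\ip{\e}{\T\g}=\ip{\r}{\T\g}\le C\Lambda L(\epsilon m+\sqrt m).
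\]
By \eqref{eq:g2}, this implies $\int t\,d\mu\le C\Lambda L(\epsilon+m^{-1/2})$. On the other hand, \eqref{eq:dual} gives
\[
\int t\,d\mu=\E[\omega\ip{\hat f}{F}]\ge\E[\omega U(f)]-\epsilon .
\]
For $u>0$ we have $\P(U(f)>u)\le0.12+\E[\omega U(f)]/u$. Together with \eqref{eq:dual} and $\kappa\le Lm^{-1/2}$, this proves \eqref{eq:half}.

\emph{Step 3: the remaining targets.} Let $\Omega_0$ be the whole probability space. Suppose that $\Omega_n$ is an event determined by $f$, with probability $0<\pi_n\le2^{-n}$. Conditioning on $\Omega_n$ preserves all the hypotheses, with error at most $\epsilon/\sqrt{\pi_n}$. So \eqref{eq:half} gives a dictionary $\cD_n$ and an event $\Omega_{n+1}\subseteq\Omega_n$, determined by $f$, such that $\pi_{n+1}\le\pi_n/2$ and
\[
K_{\cD_n}(f)\le C\Lambda L\big(\epsilon/\sqrt{\pi_n}+m^{-1/2}\big)\quad\text{on }\Omega_n\setminus\Omega_{n+1}.
\]
Stop when $\pi_n=0$, or after $\lceil\log_2m\rceil\le2\sqrt m$ rounds. The union $\cD$ of the dictionaries has at most $M$ elements, and
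\[
\E K_\cD(f)\le\frac1m+C\Lambda L\sum_n\big(\epsilon\sqrt{\pi_n}+\pi_nm^{-1/2}\big).
\]
Summing the geometric series completes the proof.
\end{proof}

The other direction is a version of the standard slow rate for the Lasso \cite{bcdd,mm}. We include it to show that the same functional appears.

\begin{theorem}[$\ell^1$ approximability is sufficient]\label{thm:lasso}
Let $|f|\le1$, and let $\cD$ consist of at most $M$ functions in the unit ball of $L^2(\mu)$. Let $\tilde\psi$ be $\psi$ clipped to $[-1/\kappa,1/\kappa]$, and put $\tilde\psi_\b=\sum_\psi b_\psi\tilde\psi$. Let $\hat\b$ minimize
\[
\frac1m\sum_i|y_i-\tilde\psi_\b(\x_i)|+8\kappa\|\b\|_1\quad\text{over }\|\b\|_1\le1/\kappa .
\]
Then $\tilde\psi_{\hat\b}$, clipped to $[-1,1]$, has $\Rout\le C(\E K_\cD(f)+M^{-2})$, where $C$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
Condition on $f$. Let $\mathcal L_m(\b)$ be the empirical absolute loss, and let $\mathcal L(\b)$ be its mean. With independent random signs $\varepsilon_i$, put $Z=\max_\psi|m^{-1}\sum_i\varepsilon_i\tilde\psi(\x_i)|$. Since $\cosh u\le1+u^2$ for $|u|\le1$, we have $\E e^{m\kappa Z}\le2Me^{m\kappa^2}=2M^2$. Symmetrization and Theorem~\ref{thm:proc}(c) give
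\[
\E\sup_{\|\b\|_1\le1/\kappa}\big\{\mathcal L(\b)-\mathcal L_m(\b)-8\kappa\|\b\|_1\big\}\le\frac2\kappa\,\E(Z-4\kappa)_+\le CM^{-2}.
\]
The minimizer in $K_\cD(f)$ has $\|\b\|_1\le1/\kappa$, and $\|\psi-\tilde\psi\|_1\le\kappa$. Comparing $\hat\b$ with this minimizer yields $\E\mathcal L(\hat\b)-\E|\sigma g_1|\le9K_\cD(f)+CM^{-2}$. Finally, $\min\{u^2,4\}\le C(\E|u+\sigma g_1|-\E|\sigma g_1|)$ for all $u\in\R$.
\end{proof}

Consequently, if any method in the class has root mean squared error $\epsilon\ge m^{-1/2}$, then one $\ell^1$ penalty on $400Nm^3$ normalized features has mean squared error $\mathcal O(\Lambda\epsilon\log M)$ from the same number of samples. Up to the factor $\Lambda\log M$, the most that weights, groups, kernels and linear programming lifts can gain is to square the risk. This is the usual gap between the slow and fast rates of the Lasso.

\section{Results on Rotated Additive Functions}

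The sparse weights of \cite{srfe,harfe} are designed for functions that are additive in the given coordinates. We now determine the cost of not knowing the coordinates.

Let $\mu$ be uniform on the sphere of radius $\sqrt d$. Let $f(\x)=f_0(\Q\x)$, where $\Q$ is a Haar orthogonal matrix and $f_0$ is any function with $\|f_0\|_2\le1$. Let $P_l$ be the projection onto spherical harmonics of degree $l$.

\subsection{Lower Bound for Every Model}

We need two lemmas. The first uses a Gaussian coupling in the spirit of \cite{eklm}.

\begin{lemma}[Moments]\label{lem:mom}
Let $l\ge1$ and $p\ge2$ be integers. There is $C$, depending only on $l$, such that:
\begin{enumerate}
\item[(a)] $\|WP_lf\|_{L^p}\le C(p/d)^{l/2}\|W\|_\HS$ for every Hilbert--Schmidt operator $W$ defined on $L^2(\mu)$.
\item[(b)] If $Z_i\ge0$ are i.i.d.\ with $\|Z_i\|_{L^q}\le q^l$ for all integers $q\ge1$, then $\|\sum_{i\le m}Z_i\|_{L^p}\le C(m+p^l)$.
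\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the singular value decomposition and Minkowski's inequality, we may take $W$ of rank one. By Theorem~\ref{thm:harm}, it then suffices to bound $\ip{b}{\Q^{\otimes l}a}$ for symmetric traceless unit tensors $a,b$.

Let $G$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. In its polar decomposition $G=\Q S$, the factors are independent, and the law of $S$ is invariant under orthogonal conjugation. By irreducibility, the compression of $\E S^{\otimes l}$ to the symmetric traceless tensors is a scalar $s_l$. Testing it on $\zeta^{\otimes l}$ with $\zeta=(1,\mathrm i,0,\dots,0)/\sqrt2$ gives
\[
s_l=\E\Big(\frac{S_{11}+S_{22}}2\Big)^l\ge\Big(\frac{\E\operatorname{tr}S}{d}\Big)^l\ge3^{-l/2}.
\]
The last step is H\"older's inequality with $\E\operatorname{tr}S^2=d$ and $\E\operatorname{tr}S^4=2d+1$.

Now $\E[\ip{b}{G^{\otimes l}a}\mid\Q]=s_l\ip{b}{\Q^{\otimes l}a}$. Wick's formula gives $\E\ip{b}{G^{\otimes l}a}^2=l!\,d^{-l}$, since any pairing inside one factor takes a trace. Jensen's inequality and Theorem~\ref{thm:hyper} prove (a).

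(b) Let $Y=\sum_iZ_i$ and $B=2\max\{m,e4^lp^l\}$. For $1\le n\le p$, expanding $\E Y^n=m\,\E[Z_1Y^{n-1}]$ gives
\[
\E Y^n\le m\sum_{i=0}^{n-1}\binom{n-1}i\,\E Z_1^{i+1}\,\E Y^{n-1-i}.
\]
For $i\ge1$ we have $\binom{n-1}i\E Z_1^{i+1}\le(ep/i)^i(4i)^{li}\le(B/2)^i$. The final bound also holds for $i=0$. By induction, $\E Y^n\le2mB^{n-1}\le B^n$.
\end{proof}

The second lemma replaces a union bound over the features, and it is what makes the threshold exact. It uses Lewis's change of basis \cite{lewis}.

\begin{lemma}[A width bound independent of $N$]\label{lem:width}
Let $B_j,H_j:\R^m\to\cH_j$ be finitely many linear maps with $\|H_j\|_\HS\le\delta$. Suppose that $\bP=\sum_jH_j^*B_j$ is an orthogonal projection, and that $\|\v\|_*:=\sum_j\|B_j\v\|\ge\sqrt m\|\v\|$ for all $\v$. Then, for a universal $C$,
\[
\E\sup_{\|\v\|_*\le1}\ip{\bP\v}{\g}\le C\delta^{1/5}.
\]
\end{lemma}
\begin{proof}
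The left side is at most $1$, so assume $0<\delta\le1$. Discard any $B_j=0$. Let the matrix $V$ maximize $|\det V|$ subject to $\sum_j\|B_jV\|_\HS\le m$. Put $D_j=B_jV$ and $w_j=\|D_j\|_\HS>0$. The Lagrange condition, with the multiplier found by taking traces, is
\[
\sum_jw_j=m,\qquad\sum_jw_j^{-1}D_j^*D_j=I.
\]
Let $K=\{\z:\sum_j\|D_j\z\|\le m\}$ and $J=\bP V$. We must show that $\E\sup_{\z\in K}\ip{J\z}{\g}\le C\delta^{1/5}m$.

We first construct a net of $K$. The variables $\xi_j=\|D_j\g\|/w_j$ satisfy $\E\xi_j^4\le3$. Let $\z\in K$ with $\|\z\|\le\rho\sqrt m$. Using $\xi\le\sqrt\rho+\xi^2/\sqrt\rho$ and Cauchy--Schwarz,
\[
\ip{\z}{\g}\le\sum_j\|D_j\z\|\xi_j\le\sqrt\rho\,m+\rho^{-1/2}\|\z\|\Big(\sum_jw_j\xi_j^4\Big)^{1/2}.
\]
So this part of $K$ has Gaussian width at most $3\sqrt\rho\,m$. By Theorem~\ref{thm:proc}(a), its $(\rho\sqrt m/2)$-separated subsets have at most $e^{Cm/\rho}$ points. Apply this after the map $\z\mapsto(\z-\z_0)/2$ with $\z_0\in K$. It follows that the part of $K$ within $2\rho\sqrt m$ of $\z_0$ is covered by $e^{Cm/\rho}$ balls of radius $\rho\sqrt m$ centered in $K$. Since $K$ is bounded, we can iterate over $\rho=2^i/\eta$, $i\ge0$. Thus, for any $\eta>0$, there is a $(\sqrt m/\eta)$-net of $K$, contained in $K$, with at most $e^{C\eta m}$ points.

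Next, $J=\sum_jH_j^*D_j$ has nuclear norm at most $\delta m$. Hence there is an orthogonal projection $\Pi$ of rank at most $\eta m$ with $\|(I-\Pi)J\|_{\rm op}\le\delta/\eta$. Also $\|J\z\|\le\|V\z\|\le\sqrt m$ on $K$. If $\z'$ is the net point nearest to $\z$, then
\[
\ip{J\z}{\g}=\ip{J\z}{\Pi\g}+\ip{(I-\Pi)J\z'}{\g}+\ip{(I-\Pi)J(\z-\z')}{\g}.
\]
The expected suprema of the three terms are at most $\sqrt\eta\,m$, $C\sqrt\eta\,m$ and $\delta m/\eta^2$. Take $\eta=\delta^{2/5}$.
\end{proof}

\begin{theorem}[Sample size barrier]\label{thm:rot}
Fix integers $1\le k\le\ell$ and $\sigma>0$, and let $d,m\to\infty$. The function $f_0$, a feature model of size $N\ge d$, the number $\Lambda$, and a $\Lambda$-stationary estimator may all vary with $d$. Put
\[
a^2=\sum_{l=k}^\ell\|P_lf_0\|_2^2,\qquad\theta=\Lambda^2\,(m+\log^kN)\Big(\frac{\log N}d\Big)^k .
\]
Suppose either that $\theta\log N\to0$, or that the model is unconstrained and $\theta\to0$. Then
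\begin{equation}\label{eq:tradeoff}
\sigma^2\Rout+a^2\Rin\ge a^2\sigma^2-o(1).
\end{equation}
If in addition the model is scalar and $\hat\c$ is $s$-sparse with $s\log(eN/s)=o(m)$, then
\begin{equation}\label{eq:sparse}
\Rout\ge a^2-o(1).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\Rout\le1$, so that $\E\|\hat f\|_2^2\le4$. Define $\alpha\to0$ by $\alpha^8=\theta\log N$ in the first case and $\alpha^8=\theta$ in the second. Let $p=\lceil2\log N\rceil$ and $F=\sum_{l=k}^\ell P_lf$. Since $\theta\to0$, we have $p^2\le d$ for large $d$.

Fix an integer $n\ge2$. Split the probability space into events $\cB_1,\dots,\cB_n$ of probability $1/n$, in increasing order of $\cR(\hat\c)$. For each $b<n$ we will find a deterministic subset $S$ of the sphere with
\begin{align}
\E\big[1_{\cB_b}\|\hat f-f\|_2^2\big]&\ge a^2(1-\mu(S))/n-o(1),\label{eq:A}\\
m^{-1}\E\big[1_{\cB_{b+1}}\|\e\|^2\big]&\ge\sigma^2\mu(S)/n-o(1).\label{eq:B}
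\end{align}
Multiply \eqref{eq:A} by $\sigma^2$ and \eqref{eq:B} by $a^2$, and sum over $b$. Since $n$ is arbitrary, this gives \eqref{eq:tradeoff}.

By Lemma~\ref{lem:mom}(a) and Markov's inequality, $\P(\|WP_lf\|>C(p/d)^{l/2}\|W\|_\HS)\le N^{-2}$. Apply Lemma~\ref{lem:trim} to the pairs $(\hat c_j,P_lf)$ and the event $\cB_b$. We obtain $\omega\le1_{\cB_b}$ with $\E\omega=1/n-o(1)$ such that the functions $h_{j,l}=\E[\omega\hat c_jP_lf(\cdot)]$ satisfy $\|h_{j,l}\|_2\le C(p/d)^{l/2}\bar c_j$. With the notation \eqref{eq:objects}, define
\[
S=\{\x:|t(\x)|\ge\alpha\}.
\]

\emph{Step 1: the signal is missed outside $S$.} Pointwise, $(f-\hat f)^2\ge2(f-\hat f)F-F^2$. With $V=2fF-F^2$, the left side of \eqref{eq:A} is therefore at least $\E[\omega\ip{V}{1_{S^c}}]-2\alpha$.

The function $V$ is a random rotation of a fixed function with mean $a^2$. By H\"older's inequality and Theorem~\ref{thm:hyper}, $\|V\|_{4/3}\le C$. Clipping $V$ at level $d^{1/4}$ changes it by $\mathcal O(d^{-1/12})$ in $L^1(\mu)$. By Theorem~\ref{thm:harm}, the inner product of the clipped function with $1_{S^c}$ has variance at most $d^{-1/2}$. Hence $\E|\ip{V}{1_{S^c}}-a^2\mu(S^c)|\to0$, which proves \eqref{eq:A}.

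\emph{Step 2: the noise is fitted inside $S$.} Each $h_{j,l}$ is a polynomial of degree $l$ with values in $\cH_j$. By Theorem~\ref{thm:hyper} and Lemma~\ref{lem:mom}(b), $\sum_i\|h_{j,l}(\x_i)\|^2\le C(m+p^l)\|h_{j,l}\|_2^2$ with probability at least $1-N^{-2}$. Since $h_j=\sum_lh_{j,l}$ and $p^2\le d$, with probability tending to one,
\begin{equation}\label{eq:emp}
\sum_i\|h_j(\x_i)\|^2\le C\theta\Lambda^{-2}\bar c_j^2\qquad\text{for all }j.
\end{equation}

Let $\bP=\operatorname{diag}(1_S(\x_i))$. Let $\D$ be diagonal, with entry $1/t(\x_i)$ if $\x_i\in S$ and $0$ otherwise. Then $\T\D=\bP+\T_0\D$, where $\T_0$ is the off-diagonal part of $\T$. By \eqref{eq:off} and Lemma~\ref{lem:mom}(a), $\E\|\T_0\|_\HS^2\le Cm^2d^{-k}\le C\alpha^8m$. So $\|\T_0\D\|_\HS\le\alpha\sqrt m$ with probability tending to one. We work on these events, which depend only on $\X$. Note that $\|\y\|$ and $\|\bar f(\X)\|$ are $\mathcal O_\P(\sqrt m)$. We claim that
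\begin{equation}\label{eq:orth}
\ip{\r}{\bP\g}\le o_\P(m)\qquad\text{on }\cB_{b+1}.
\end{equation}

In the first case, take $\v=\D\g$. By \eqref{eq:emp}, Gaussian concentration and a union bound, with probability tending to one,
\[
\Big\|\sum_iv_ih_j(\x_i)\Big\|\le C\alpha^{-1}\sqrt{\theta\log N}\,\Lambda^{-1}\bar c_j=C\alpha^3\Lambda^{-1}\bar c_j\qquad\text{for all }j.
\]
Lemma~\ref{lem:comp}(a) and \eqref{eq:basic} give $\ip{\r}{\T\D\g}\le o_\P(m)$. Since $\|\T_0\D\g\|=o_\P(\sqrt m)$, the claim follows.

In the second case, define
\[
B_0=\sqrt m\,I,\quad H_0=-\frac{\T_0\D}{\sqrt m},\qquad
B_j=\frac{\bar c_j}\Lambda\A_j^*,\quad H_j\v=\frac\Lambda{\bar c_j}\sum_i(\D\v)_ih_j(\x_i).
\]
Then $\sum_{j\ge0}B_j^*H_j=\bP=\bP^*$. By \eqref{eq:emp}, all $\|H_j\|_\HS\le\alpha$ for large $d$. Apply Lemma~\ref{lem:width} given $\X$, followed by Lemma~\ref{lem:comp}(b) and \eqref{eq:basic}:
\[
\ip{\r}{\bP\g}\le\mathcal O_\P(\alpha^{1/5})\,\|\r\|_*\le\mathcal O_\P(\alpha^{1/5})\big(\sqrt m\|\y\|+\|\y\|^2\big).
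\]
This proves \eqref{eq:orth}.

Since $\|\bP\g\|^2=m\mu(S)+o_\P(m)$ and $\e=\sigma\g-\r$, we get
\begin{equation}\label{eq:absorb}
\ip{\e}{\bP\g}\ge\sigma m\mu(S)-o_\P(m)\qquad\text{on }\cB_{b+1}.
\end{equation}
Now \eqref{eq:B} follows from $\|\e\|^2\ge\max\{0,\,2\sigma\ip{\e}{\bP\g}-\sigma^2\|\bP\g\|^2\}$.

\emph{Step 3: sparse estimators.} The vector $\A\hat\c$ lies in one of at most $(eN/s)^s$ subspaces of dimension at most $s$, and these depend only on $\X$. Gaussian concentration and \eqref{eq:basic} give
\[
\ip{\A\hat\c}{\bP\g}\le\|\y\|\cdot\mathcal O_\P\big(\sqrt{s\log(eN/s)}\big)=o_\P(m).
\]
Also $\ip{f(\X)}{\bP\g}=\mathcal O_\P(\sqrt m)$. Thus \eqref{eq:absorb} forces $\mu(S)\to0$, and summing \eqref{eq:A} over $b$ gives \eqref{eq:sparse}.
\end{proof}

For bounded $\lambda$, the sparsity condition in \eqref{eq:sparse} follows from the sample size condition in \cite[Theorem~3.1]{harfe}. In that regime, when $\theta\to0$, a fixed point of HARFE has test error at least the energy of $f$ in degrees $k$ to $\ell$, up to $o(1)$. No choice of real activation, weight distribution or connectivity pattern changes this.

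As an example, take the single neuron $f_0(\x)=\max\{x_1,0\}$. For every even $k$, the norm $\|P_kf_0\|_2$ has a positive limit. Suppose that $\log N\le d^{0.49}$ and that $m$ and $\Lambda$ are polynomial in $d$. Then $\theta\log N\to0$ for large $k$, so $\Rin+\Rout$ stays bounded away from zero. In contrast, an $\ell^1$ constraint over the continuum of all neurons reaches any fixed accuracy with $\mathcal O(d)$ samples \cite{bach}.

\subsection{A Model Attaining the Bound}

The construction splits the coordinates into blocks of length about $\log N$, as in the method of Four Russians. Its penalty is an overlapping group norm \cite{jov}.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Fix an integer $k\ge2$ and $\sigma,\Gamma,\epsilon>0$. There is $C_0$ such that the following holds whenever
\[
d\ge C_0,\qquad d^{k+1}\le N\le\exp(d^{1/4}),\qquad m\ge C_0(d/\log N)^k .
\]
There is an unconstrained scalar model of size at most $N$ in which least squares over a fixed ball of $\cR$ has $\Rin+\Rout\le\epsilon$ for every target of the form
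\[
f(\x)=\sum_\nu\gamma_\nu\ip{\u_\nu}{\x}^{l_\nu},\qquad\|\u_\nu\|=1,\quad l_\nu\le k,\quad\sum_\nu|\gamma_\nu|\le\Gamma .
\]
\end{theorem}
\begin{proof}
Let $\eta\in(0,1)$ be small. Constants $C$ depend only on $k,\sigma,\Gamma$, and $C_\eta$ may also depend on $\eta$.

\emph{The model.} Split the coordinates into $n\le C_\eta d/\log N$ blocks of size at most $\log N/(2k(k+1)\log(3/\eta))$. In a block of size $b$, fix an $\eta$-net of the unit sphere with at most $(3/\eta)^b$ points. Choosing one net point in each block gives an $n\times d$ matrix $\W$ with orthonormal rows. There are at most $(3/\eta)^d$ such matrices.

Let $\tau_l$ be as in Theorem~\ref{thm:harm}. For each $\W$ and $l\le k$, form a group of features from the $n^l$ entries of $\W^{\otimes l}\tau_l(\x)$. Each feature is indexed by $l$ net points. So for large $d$ there are at most $(k+1)d^kN^{1/(2k+2)}\le N$ features in all. Let the unit ball of $\cR$ be the convex hull of the Euclidean unit balls supported on the groups. This norm is sign-invariant.

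\emph{Approximation.} Given a unit vector $\u$, let $\z\in\R^n$ list the norms of its blocks. Then $\|\z\|=1$, and $\|\u-\W^T\z\|\le\eta$ for some $\W$. So $\ip{\u^{\otimes l}}{\tau_l(\x)}$ is within $C\eta$ in $L^2(\mu)$ of $\ip{\z^{\otimes l}}{\W^{\otimes l}\tau_l(\x)}$, whose coefficients have penalty at most $1$. Inverting the triangular relation \eqref{eq:tau} writes $\ip{\u}{\x}^l$ as a combination of the functions $\ip{\u^{\otimes l'}}{\tau_{l'}(\x)}$, $l'\le l$, with bounded coefficients. Hence there is $\c^\star$ with $\cR(\c^\star)\le\rho:=C$ and $\|f_{\c^\star}-f\|_2\le C\eta$. Let $\hat\c$ minimize the training error over $\{\cR\le\rho\}$.

\emph{Width.} We have $\sup_{\cR(\c)\le1}\ip{\g}{\A\c}=\max_{\W,l}\|Y_{\W,l}\|$, where $Y_{\W,l}=\sum_ig_i\W^{\otimes l}\tau_l(\x_i)$. Fix $\W$ and $l\ge1$, and write $Y=Y_{\W,l}$. By \eqref{eq:tau}, $\|\W^{\otimes l}\tau_l(\x)\|^2\le C(n^l+\xi^{2l})$, where $\xi=(\|\W\x\|-\sqrt n)_+$. Concentration on the sphere gives $\|\xi\|_{L^q}\le C\sqrt q$. By Lemma~\ref{lem:mom}(b), the sum of the diagonal terms of $\|Y\|^2$ has $L^d$ norm at most $C(n^l(m+d)+d^{l+1})$.

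By Theorem~\ref{thm:proc}(b), the sum of the other terms has $L^d$ norm at most $4\|\ip{Y}{Y'}\|_{L^d}$, where $Y'$ is an independent copy of $Y$. Given $Y'$, we have $\ip{Y}{Y'}=\sum_ig_ih(\x_i)$ for a polynomial $h$ of degree $l$ with $\|h\|_2\le C\|Y'\|$. Gaussian moments, Theorem~\ref{thm:hyper} and Lemma~\ref{lem:mom}(b) now give
\[
\|Y\|_{L^{2d}}^2\le C\big(n^l(m+d)+d^{l+1}\big)+C\sqrt{d(m+d^l)}\;\|Y\|_{L^{2d}}.
\]
Our assumptions imply $m\ge C_0d^{3k/4}\ge C_0d^{(k+1)/2}$. Thus
\[
\|Y\|_{L^{2d}}^2\le C(mn^k+md+d^{k+1})\le C_\eta m^2/C_0,
\]
and this also holds for $l=0$. Taking the maximum over the groups multiplies the $L^{2d}$ norm by at most $C_\eta$. So, for $C_0$ large,
\begin{equation}\label{eq:w}
\E\sup_{\cR(\c)\le1}\ip{\g}{\A\c}^2\le\eta^2m^2 .
\end{equation}

\emph{Risk.} Optimality of $\hat\c$ gives $\|\e\|^2\le\|\A\c^\star-f(\X)\|^2+2\sigma\ip{\g}{\A(\hat\c-\c^\star)}$. Hence $\Rin\le C\eta$. The function $h=\hat f-f_{\c^\star}$ is a polynomial of degree at most $k$, so
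\[
\|h\|_2\le C\|h\|_1\le C\big(m^{-1/2}\|h(\X)\|+\Delta\big),\qquad
\Delta=\sup_{\cR(\c)\le2\rho}\Big\{\|f_\c\|_1-\frac1m\sum_i|f_\c(\x_i)|\Big\}.
\]
Theorem~\ref{thm:proc}(d) and \eqref{eq:w} give $\E\Delta^2\le C\eta^2$. Thus $\Rout\le C\eta$, and we choose $\eta$ accordingly.
\end{proof}

Consider the single interaction $f_0(\x)=x_1\cdots x_k$ with $k\ge2$. It is a spherical harmonic with $\|f_0\|_2\to1$, and by polarization its rotations have the form required in Theorem~\ref{thm:upper}. Let $d^{k+1}\le N\le\exp(d^{1/4})$, and let $\Lambda$ be bounded. Then some unconstrained model has $\Rin+\Rout\to0$ if $m\gg(d/\log N)^k$, and none does if $m\ll(d/\log N)^k$. Selection among $N$ features thus improves on the kernel sample size $d^k$ by a factor of exact order $(\log N)^k$.

\section{Summary}

We showed that $\ell^1$ approximability in a normalized dictionary of polynomial size is necessary, as well as sufficient, for learning with a broad class of regularized feature expansions. The class contains sign-invariant convex penalties, linear programming penalties, and the fixed points of HARFE. For randomly rotated targets, we found the exact order of the gain that unconstrained selection offers over kernel methods.

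The results have three limits. First, apart from \eqref{eq:sparse}, the lower bounds involve $\Rin$, so they do not exclude estimators that interpolate the noise and still generalize. Second, for HARFE they concern fixed points and weaken as $m\gamma\lambda\to0$, so they do not cover best subset selection without a ridge. Third, for models with side constraints, Theorems~\ref{thm:rot} and~\ref{thm:upper} differ by one factor of $\log N$.

\appendix
\section{Key Results}

\begin{theorem}[\textbf{Minimax}, from \cite{sion}]\label{thm:sion}
Let $\Gamma(\omega,W)$ be defined on the product of a compact convex set and a convex set in topological vector spaces. Suppose that it is convex and continuous in $\omega$, and concave and continuous in $W$. Then $\min_\omega\sup_W\Gamma=\sup_W\min_\omega\Gamma$.
\end{theorem}

\begin{theorem}[\textbf{Hypercontractivity}, from \cite{beckner,lt}]\label{thm:hyper}
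Let $h$ be a polynomial of degree at most $l$ in a Gaussian vector or in a uniform point of a sphere. Then $\|h\|_q\le(q-1)^{l/2}\|h\|_2$ for $q\ge2$. By Minkowski's inequality, this also holds for Hilbert-valued $h$. By H\"older's inequality, $\|h\|_2\le3^l\|h\|_1$.
\end{theorem}

\begin{theorem}[\textbf{Spherical Harmonics}, see \cite{dx}]\label{thm:harm}
Let $d\ge3$, and let $\mu$ be uniform on the sphere of radius $\sqrt d$. The spherical harmonics of degree $l$ are the functions $\ip{a}{\x^{\otimes l}}$ with $a$ symmetric and traceless. Their squared norm is $l!\,\|a\|^2\prod_{i=0}^{l-1}\frac d{d+2i}$. These spaces are inequivalent, absolutely irreducible representations of the orthogonal group, of dimension at least $d$ when $l\ge1$. By Schur orthogonality,
\[
\operatorname{Var}\ip{V(\Q\,\cdot)}{h}\le\|V\|_2^2\|h\|_2^2/d\qquad\text{for }V,h\in L^2(\mu).
\]
On the sphere, the orthogonal projection of $\x^{\otimes l}$ onto the symmetric traceless tensors is
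\begin{equation}\label{eq:tau}
\tau_l(\x)=\sum_{0\le i\le l/2}\beta_{l,i}\operatorname{Sym}\big(\x^{\otimes(l-2i)}\otimes I^{\otimes i}\big),
\end{equation}
where $\beta_{l,0}=1$ and $|\beta_{l,i}|$ is bounded in terms of $l$ only.
\end{theorem}

\begin{theorem}[\textbf{Gaussian and Rademacher Processes}, from \cite{lt,mz,hdp}]\label{thm:proc}
Let $C$ denote a universal constant and $\varepsilon_i$ independent random signs.
\begin{enumerate}
\item[(a)] (Sudakov) If $K\subset\R^m$ is $u$-separated, then $u\sqrt{\log|K|}\le C\,\E\sup_{\z\in K}\ip{\z}{\g}$.
\item[(b)] (Decoupling) Let $z_i$ be independent centered random vectors, and let $(z_i')$ be an independent copy. For $q\ge1$, $\|\sum_{i\ne i'}\ip{z_i}{z_{i'}}\|_{L^q}\le4\|\ip{\sum_iz_i}{\sum_iz_i'}\|_{L^q}$.
\item[(c)] (Contraction) For $1$-Lipschitz functions $\varphi_i$ and real functions $u_0,\dots,u_m$ of a parameter $\b$,
\[
\E\sup_\b\Big\{u_0(\b)+\sum_i\varepsilon_i\varphi_i(u_i(\b))\Big\}\le\E\sup_\b\Big\{u_0(\b)+\sum_i\varepsilon_iu_i(\b)\Big\}.
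\]
\item[(d)] (Symmetrization, contraction and Gaussian comparison) For a separable class $\mathcal F\subset L^2(\mu)$,
\[
\E\sup_{h\in\mathcal F}\Big(\|h\|_1-\frac1m\sum_i|h(\x_i)|\Big)^2\le\frac C{m^2}\,\E\sup_{h\in\mathcal F}\ip{\g}{h(\X)}^2.
\]
\end{enumerate}
\end{theorem}

\end{document}
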